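\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Tight Logarithmic Price for Derandomizing Proximal\\ Subspace Optimization with Predetermined Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Subspace Optimization (RSO) trains an $m\times n$ weight matrix by solving proximal subproblems in independent random subspaces of rank $r$. On $L$-smooth nonconvex losses with initial gap $\Delta$, it reaches an expected squared gradient norm of $O(\hat L\Delta/K)$ in $K$ iterations, where $\hat L=(m/r)L$. We determine how much of this guarantee survives without the randomness. When $m/r$ is an integer, a cyclic order with a tuned proximal coefficient loses only a factor $O(\log(m/r))$, whereas the classical analysis gives $O(\sqrt{m/r})$. We prove a matching lower bound for every fixed sequence of subspaces, and for deterministic rules that adapt to the past iterates and to the losses and projected gradients at those iterates. It assumes a sufficiently wide layer, exact subproblem solutions, large $K$, and proximal coefficients fixed in advance in $(0,1/\hat L)$, which may vary arbitrarily with the iteration. For the original coefficient $1/(2\hat L)$, the tight factor is $\log^2(m/r)$. A finite random seed does not remove the logarithm. For any fixed generator with finitely many seeds and any such coefficient sequence with divergent sum, one loss is hard for all seeds once $n$ and $K$ are large enough. In contrast, for integer $m/r$, one fresh random bit per iteration restores the original rate.
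\end{abstract}

\section{Introduction}

Memory is a main constraint in training large language models, and many optimizers save it by working in a low-dimensional subspace that changes over time. GaLore \cite{galore} reads its subspace off the full gradient. It must therefore compute that gradient and keep the activations the computation needs.

\textbf{Randomized subspace optimization.} The RSO method of Chen, Zhang, Liu, Yuan and Wen \cite{rso} chooses its subspace before seeing any gradient, which lets it save activation memory as well. Randomness takes the place of the missing information. Each subspace is independent of the current weights, so it captures a fraction $1/p$ of the squared gradient norm on average, where $p=m/r$ is the compression ratio. This leads to the rate $18\hat L\Delta/K$, with $\hat L=pL$.

\textbf{Limitations of the existing theory.} Two questions about this use of randomness remain.
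\begin{itemize}
\item[\textbf{L1.}] \textbf{A polynomial gap for deterministic orders.} For a cyclic order of row blocks, the classical estimate \cite{beck} is worse than the randomized one by a factor $p$, or by $\sqrt p$ after tuning the step size. The logarithmic estimates that we know of use a quadratic structure. They also leave open whether better subspaces and varying coefficients could close the gap entirely.
\item[\textbf{L2.}] \textbf{An unlimited supply of randomness.} The analysis uses a fresh random matrix at every iteration. An implementation draws all its matrices from one finite seed. The weights then carry information about the seed, and hence about future subspaces.
\end{itemize}

\textbf{Main results and contributions.} All results concern $L$-smooth, possibly nonconvex losses. The upper bounds assume that $p$ is an integer. The lower bounds assume exact subproblem solutions, predetermined coefficients in $(0,1/\hat L)$, enough columns $n$, and large $K$.
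\begin{itemize}
\item[\textbf{C1.}] \textbf{A logarithmic upper bound.} With constant coefficient $\eta=h/\hat L$, where $0<h<1$, the cyclic order has rate $O\big((h^{-1}+h\log^2p)\hat L\Delta/K\big)$. The choice $h\asymp1/\log(2p)$ loses only $O(\log (2p))$.
\item[\textbf{C2.}] \textbf{Matching lower bounds for all subspace sequences.} For every $h$, no deterministic rule in the sense of Definition~\ref{def-rule} improves on this rate by more than a constant. The rule may be adaptive and may use arbitrary, non-orthogonal subspaces, but it does not see full gradients. If the coefficients vary arbitrarily with the iteration, a factor $\Omega(\log p)$ is still lost. Together with C1, this resolves \textbf{L1}.
\item[\textbf{C3.}] \textbf{The amount of randomness needed.} For a fixed generator with finitely many seeds and coefficients with divergent sum, a single loss forces the factor $\Omega(\log p)$ on every seed. Here the required $n$ and $K$ depend on the generator. One fresh bit per iteration removes the factor. This addresses \textbf{L2}.
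\end{itemize}

\section{Related Works}

\textbf{Randomized subspace methods.} Randomized coordinate descent \cite{nesterov}, stochastic subspace descent \cite{kozak}, its accelerated version \cite{omiya} and RSO \cite{rso} are all analyzed with independent samples. Sun, Sun, Xu and Yin \cite{markov} select blocks by a Markov chain and obtain bounds that depend on its mixing time. Our one-bit schedule is such a chain, the standard walk on a de Bruijn graph. Its mixing time is of order $\log p$, but no such factor appears in our rate.

\textbf{Cyclic methods.} Beck and Tetruashvili \cite{beck} prove a per-sweep decrease estimate that yields the factor $h^{-1}+hp$ for block gradient steps of size $h/L$. Cai et al.\ \cite{cai} give nonconvex bounds in terms of finer, matrix-valued smoothness constants. The closest earlier work is that of Oswald \cite{oswald}. He showed that optimally tuned successive over-relaxation on positive definite systems loses a factor logarithmic in the dimension, and that Toeplitz matrices attain this loss. Logarithmic bounds for cyclic descent on quadratic problems also appear in \cite{sunhong,sunye}. These results rest on the norm of triangular truncation of matrices \cite{kp}. Our upper bound replaces this linear tool by the dyadic chaining of the Rademacher--Menshov inequality, applied directly to the gradient map. Our lower bounds cover all sequences of subspaces and coefficients, where Oswald's concerns one order and one relaxation parameter. The polynomial gap of Sun and Ye \cite{sunye} arises with steps set by coordinate-wise smoothness constants, so it does not conflict with bounds in terms of the global constant $L$.

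\textbf{Lower bounds.} Recent work separates deterministic from randomized oracle complexity in nonsmooth optimization \cite{kornowski} and studies the cost of determinism in zeroth-order optimization under a curvature trace bound \cite{peng}. Our separation concerns the RSO iteration itself; see Remark~\ref{rem-scope}. Like Drori and Shamir \cite{drori}, we prescribe values and gradients along a trajectory and then invoke a smooth extension theorem \cite{wells,legruyer,alm}.

\section{Preliminaries}

\subsection{Problem Setting}
We minimize a loss $f$ over one weight matrix $W\in\RR^{m\times n}$, starting without loss of generality from $W^0=0$. We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm of a vector.

\begin{assumption}\label{ass}
The gradient of $f$ is $L$-Lipschitz, and $f(W^0)-\inf f\le\Delta$.
\end{assumption}

\subsection{The RSO Iteration}
At iteration $k=1,\dots,K$, RSO takes $P^k\in\RR^{m\times r}$ with $(P^k)^\top P^k=p\,\Id$ and computes
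\[
B^k\approx\argmin_B\Big\{f(W^{k-1}+P^kB)+\frac{\|B\|^2}{2\eta^k}\Big\},\qquad W^k=W^{k-1}+P^kB^k .
\]
Put $\Pi_k=P^k(P^k)^\top/p$, an orthogonal projector of rank $r$, and $h_k=\hat L\eta^k$. In the variable $D=P^kB$, the subproblem is to minimize
\[
\phi_k(D)=f(W^{k-1}+D)+\frac{L}{2h_k}\|D\|^2\qquad\text{over }\{D:\Pi_kD=D\}.
\]
Throughout, $0<h_k<1$. This is the range in which \cite{rso} shows the subproblem to be strongly convex. The exact update is then the unique solution of
\begin{equation}\label{eq-exact}
W^k=W^{k-1}-\frac{h_k}{L}\,\Pi_k\nabla f(W^k).
\end{equation}
Let $D^k=W^k-W^{k-1}$ and $\epsilon_k=\phi_k(D^k)-\min\phi_k$. The solutions are \emph{expected $\epsilon$-inexact} if $\EE\epsilon_k\le\epsilon$ for all $k$. For $h_k=1/2$ and independent $P^k$ with $\EE P^k(P^k)^\top=\Id$, the main theorem of \cite{rso} states that
\[
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(W^k)\|^2\le18\hat L\Big(\frac\Delta K+\epsilon\Big).
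\]

\section{Subspace Optimization with Few Random Bits}

\subsection{Algorithm Framework}
Let $p=M\ell$ with positive integers $M$ and $\ell$. Split the rows into $p$ blocks of size $r$, numbered $0,\dots,p-1$, and split the blocks into $M$ groups of $\ell$. Algorithm~\ref{alg} sweeps through one group and then uses one bit to select the next. For $\ell=p$ it is the deterministic cyclic order. For $\ell=1$ it uses one bit per iteration.

\begin{algorithm}[h]
\caption{RSO with a shift-register schedule}\label{alg}
\KwIn{$W^0$, sweep length $\ell$, number of sweeps $T$, coefficient $\eta=h/\hat L$}
Set $i_0=0$\;
\For{$s=0,\dots,T-1$}{
Run one RSO iteration on each of the row blocks $i_s\ell,\dots,i_s\ell+\ell-1$, in this order\;
Draw a fair bit $b_s$ independent of the past, and set $i_{s+1}=(2i_s+b_s)\bmod M$\;
}
\end{algorithm}

\subsection{Memory Efficiency}
Each $P^k$ is a scaled coordinate matrix, and the schedule stores only its current position. The memory and communication savings of RSO are therefore unchanged.

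\section{Convergence Analysis}

Table~\ref{tab} summarizes the results. Logarithms are in base two, and $c>0$ denotes an absolute constant.

\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
Subspaces & Coefficients & Earlier bound & This paper\\
\midrule
Independent & $h=1/2$ & $O(1)$ \cite{rso} & \\
One bit per iteration & $h=1/2$ & & $O(1)$\\
Best deterministic rule & constant $h$ & $O(h^{-1}+hp)$ & $\Theta(h^{-1}+h\log^2p)$\\
Best deterministic rule & best predetermined & $O(\sqrt p)$ & $\Theta(\log p)$\\
Best finite-seed generator, $K\to\infty$ & best predetermined, $\sum_k h_k=\infty$ & $O(\sqrt p)$ & $\Theta(\log p)$\\
\bottomrule
\end{tabular}
\caption{\small Worst-case squared gradient norm in units of $\hat L\Delta/K$, for exact solutions, integer $p\ge2$, and large $n$ and $K$. The last three earlier bounds come from the estimate of \cite{beck} for cyclic block gradient steps.}
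\label{tab}
\end{table}

\subsection{Upper Bound}

\begin{theorem}\label{thm-upper}
Let Assumption~\ref{ass} hold, and let $p=M\ell$, $q=\lceil\log M\rceil$, $T\ge\max\{1,2q\}$ and $K=T\ell$. With $0<h<1$ and expected $\epsilon$-inexact solutions, Algorithm~\ref{alg} satisfies
\[
\frac1{T-q}\sum_{s=0}^{T-q-1}\EE\|\nabla f(W^{s\ell})\|^2\le16\Big(\frac2h+h\big(\lceil\log\ell\rceil+4\big)^2\Big)\hat L\Big(\frac\Delta K+\epsilon\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app-upper}. With $h\asymp1/\log(2\ell)$, using one bit every $\ell$ iterations costs at most a factor $O(\log(2\ell))$. The proof uses only an orthogonal decomposition of the parameter space, so it also covers several layers with a common ratio $p$.

\subsection{Lower Bounds}

\begin{definition}[Deterministic rule]\label{def-rule}
A deterministic rule chooses $P^k$, with $(P^k)^\top P^k=p\,\Id$, as an arbitrary function of the problem parameters, of $W^j$ and $f(W^j)$ for $0\le j<k$, and of $P^j$, $(P^j)^\top\nabla f(W^{j-1})$ and $(P^j)^\top\nabla f(W^j)$ for $1\le j<k$.
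\end{definition}

Every fixed sequence of subspaces is such a rule. The first lower bound shows that the cyclic order is optimal for each constant coefficient.

\begin{theorem}\label{thm-const}
Let $n\ge2m$, $K\ge1$ and $h_k\equiv h\in(0,1)$. For every deterministic rule, there is a loss satisfying Assumption~\ref{ass} on which RSO with exact solutions has
\[
\min_{0\le k\le K}\|\nabla f(W^k)\|^2\ge c\min\Big\{L\Delta,\ \Big(\frac1h+h\log^2p\Big)\frac{\hat L\Delta}{K}\Big\}.
\]
\end{theorem}

The second shows that varying the coefficient cannot beat the best constant one.

\begin{theorem}\label{thm-general}
Let $n\ge pm$, and fix any $h_1,\dots,h_K\in(0,1)$. For every deterministic rule, there is a loss satisfying Assumption~\ref{ass} on which RSO with exact solutions has
\[
\min_{0\le k\le K}\|\nabla f(W^k)\|^2\ge c\min\Big\{L\Delta,\ \log(2p)\frac{\hat L\Delta}{K}\Big\}.
\]
\end{theorem}

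In these two theorems the loss is chosen after the rule. In the third it is chosen before the seed is drawn.

\begin{theorem}\label{thm-seed}
Let $\Sigma$ be a finite set of infinite sequences of rank-$r$ orthogonal projectors on $\RR^m$. Fix $h_1,h_2,\ldots\in(0,1)$ with $\sum_kh_k=\infty$, and let $n\ge m(p+|\Sigma|+1)$. For every sufficiently large $K$, there is one loss satisfying Assumption~\ref{ass} on which RSO with exact solutions has
\[
\min_{0\le k\le K}\|\nabla f(W^k)\|^2\ge c\log(2p)\frac{\hat L\Delta}{K}\qquad\text{for every sequence in }\Sigma .
\]
\end{theorem}

For example, shuffle the $p$ blocks once and repeat that order. Each $P^k$ then satisfies the distributional assumption of \cite{rso}, yet Theorem~\ref{thm-seed} applies. Correct marginals alone therefore do not give the randomized rate.

\textbf{How the hard losses work.} The gradient is a fixed matrix with equal singular values, plus one correction for each dyadic time scale up to order $p$. The correction at scale $2^j$ acts only on the span of $2^j$ consecutive subspaces. It has rank at most $2^jr$ and changes over $2^j$ iterations. As a result, all the corrections together use only a constant share of the smoothness budget. On the current subspace, however, they all add up and cancel much of the gradient. The method sees a small gradient while the full gradient stays large. For Theorem~\ref{thm-seed}, an initial phase steers different seeds to distant regions, and each region is adapted to its own seed. The proofs are in Appendices~\ref{app-plan}--\ref{app-seed}.

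\begin{remark}\label{rem-scope}
Some restriction on the method is necessary. A rule that sees the full gradient can pick the block where it is largest, and (\ref{eq-descent}) then gives the randomized rate. A method with an extra $m\times n$ buffer can assemble the gradient from $p$ projections and run gradient descent. Both give up memory savings that motivate RSO. The constant $c$ in our proofs is very small. The lower bounds identify the order of growth in $p$ and do not predict a slowdown at practical ranks.
\end{remark}

\section{Conclusion}

For exact RSO with predetermined coefficients in $(0,1/\hat L)$, on wide layers with integer $m/r$, the worst-case price of determinism is a factor of order $\log(m/r)$. The cyclic order attains it, a finite seed cannot avoid it in the long run, and one fresh bit per iteration removes it.

Two questions remain open. The first is whether the factor $\log(2\ell)$ is necessary when one bit is drawn every $\ell$ iterations, for $1\ll\ell\ll p$. The second is whether coefficients chosen adaptively from the observed losses can remove the logarithm. Our construction needs to know them in advance.

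\begin{thebibliography}{99}\small
\bibitem{rso} Y. Chen, Y. Zhang, Y. Liu, K. Yuan, Z. Wen. A memory efficient randomized subspace optimization method for training large language models. arXiv:2502.07222, 2025.
\bibitem{galore} J. Zhao, Z. Zhang, B. Chen, Z. Wang, A. Anandkumar, Y. Tian. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.
\bibitem{beck} A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. SIAM J. Optim. 23, 2013.
\bibitem{nesterov} Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim. 22, 2012.
\bibitem{kozak} D. Kozak, S. Becker, A. Doostan, L. Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. Comput. Optim. Appl. 79, 2021.
\bibitem{omiya} G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
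\bibitem{markov} T. Sun, Y. Sun, Y. Xu, W. Yin. Markov chain block coordinate descent. Comput. Optim. Appl. 75, 2020.
\bibitem{cai} X. Cai, C. Song, S. Wright, J. Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. ICML, 2023.
\bibitem{oswald} P. Oswald. On the convergence rate of SOR: a worst case estimate. Computing 52, 1994.
\bibitem{sunhong} R. Sun, M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. NeurIPS, 2015.
\bibitem{sunye} R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. 185, 2021.
\bibitem{kp} S. Kwapie\'n, A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. Studia Math. 34, 1970.
\bibitem{kornowski} G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
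\bibitem{peng} Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.
\bibitem{drori} Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
\bibitem{wells} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom. 8, 1973.
\bibitem{legruyer} E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal. 19, 2009.
\bibitem{alm} D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274, 2018.
\end{thebibliography}

\appendix

\section{Upper Bound Analysis}\label{app-upper}

\begin{lemma}\label{lem-chain}
Let $f$ be $L$-smooth, let $\Pi_1,\dots,\Pi_\ell$ have mutually orthogonal ranges, and let $W^k=W^{k-1}+D^k$ with $\Pi_kD^k=D^k$. Then $g_k=\nabla f(W^k)$ satisfies
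\[
\sum_{k=1}^\ell\|\Pi_k(g_{k-1}-g_0)\|^2\le\lceil\log\ell\rceil^2L^2\sum_{k=1}^\ell\|D^k\|^2 .
\]
\end{lemma}

\begin{proof}
For $0\le t<\ell$ let $t_j=2^j\lfloor t/2^j\rfloor$. Then $g_t-g_0=\sum_{0\le j<\lceil\log\ell\rceil}(g_{t_j}-g_{t_{j+1}})$. Fix $j$. Whenever $t_j\ne t_{j+1}$, we have $(t_{j+1},t_j)=(a,a+2^j)$ for a multiple $a$ of $2^{j+1}$. Summing over the $t$ that share this pair and using orthogonality twice gives
\[
\sum_t\|\Pi_{t+1}(g_{a+2^j}-g_a)\|^2\le\|g_{a+2^j}-g_a\|^2\le L^2\sum_{a<k\le a+2^j}\|D^k\|^2 .
\]
The intervals $(a,a+2^j]$ are disjoint, so $\sum_{t<\ell}\|\Pi_{t+1}(g_{t_j}-g_{t_{j+1}})\|^2\le L^2\sum_k\|D^k\|^2$. Minkowski's inequality over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Let $\delta_k=f(W^{k-1})-f(W^k)+\epsilon_k$. By the definition of $\epsilon_k$,
\[
\delta_k=\big(\phi_k(0)-\min\phi_k\big)+\frac{L}{2h}\|D^k\|^2 .
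\]
Since $\phi_k$ is $(2L/h)$-smooth, the bracket is at least $\frac{h}{4L}\|\Pi_k\nabla f(W^{k-1})\|^2$. With $\Gamma=\Delta+K\epsilon$, summation yields
\begin{equation}\label{eq-descent}
\sum_{k=1}^K\EE\|\Pi_k\nabla f(W^{k-1})\|^2\le\frac{4L\Gamma}h,\qquad L^2\sum_{k=1}^K\EE\|D^k\|^2\le2hL\Gamma .
\end{equation}
Let $G_s=\nabla f(W^{s\ell})$, and let $S_s$ project onto the rows of group $i_s$. Lemma~\ref{lem-chain} and (\ref{eq-descent}) give
\begin{equation}\label{eq-sweep}
\Big(\sum_{s<T}\EE\|S_sG_s\|^2\Big)^{1/2}\le\sqrt{4L\Gamma/h}+\lceil\log\ell\rceil\sqrt{2hL\Gamma}.
\end{equation}
The steps within a sweep are orthogonal, so also $\sum_{u=1}^{T}\EE\|G_u-G_{u-1}\|^2\le2hL\Gamma$.

Condition on the history up to the start of sweep $u$, which determines $i_u$ and $G_0,\dots,G_u$. Then $i_{u+t}$ is the residue modulo $M$ of a uniform element of $2^t$ consecutive integers. For $t<q$, each residue has probability at most $2^{-t}$. For $t=q$, each has probability at least $2^{-q}\ge1/(2M)$. Hence
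\[
\EE\|S_{u+t}(G_u-G_{u-1})\|^2\le2^{-t}\,\EE\|G_u-G_{u-1}\|^2\quad(t<q),\qquad \EE\|S_{s+q}G_s\|^2\ge\frac{\EE\|G_s\|^2}{2M}.
\]
Now write
\[
S_{s+q}G_s=S_{s+q}G_{s+q}-\sum_{t=0}^{q-1}S_{s+q}(G_{s+q-t}-G_{s+q-t-1}).
\]
Minkowski's inequality, (\ref{eq-sweep}) and $\sum_{t\ge0}2^{-t/2}<4$ show that
\[
\frac1{2M}\sum_{s<T-q}\EE\|G_s\|^2\le L\Gamma\Big(\frac2{\sqrt h}+\sqrt{2h}\,(\lceil\log\ell\rceil+4)\Big)^2\le4L\Gamma\Big(\frac2h+h(\lceil\log\ell\rceil+4)^2\Big).
\]
The theorem follows from $T-q\ge T/2$ and $M/T=p/K$.
\end{proof}

Explicit steps $D^k=-(h/L)\Pi_k\nabla f(W^{k-1})$ also satisfy (\ref{eq-descent}), with $\epsilon=0$, by the descent lemma. The theorem therefore holds for block gradient descent as well.

\section{Construction of Hard Losses}\label{app-plan}

\subsection{Smooth Extension}
Call a finite family of triples $(x_i,f_i,g_i)$ \emph{$\theta$-flat} if, for all $i$ and $j$,
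\[
\|g_j-g_i\|\le\theta\|x_j-x_i\|,\qquad\big|f_j-f_i-\tfrac12\ip{g_i+g_j}{x_j-x_i}\big|\le\theta\|x_j-x_i\|^2 .
\]
When values and gradients on the same points are added, the flatness constants add. The data of a linear function are $0$-flat.

We use the extension theorem of Wells \cite{wells} and Le Gruyer \cite{legruyer}, in the explicit form of \cite{alm}. Suppose that, for all $i$ and $j$,
\[
f_j-f_i-\tfrac12\ip{g_i+g_j}{x_j-x_i}\le\tfrac14\|x_j-x_i\|^2-\tfrac14\|g_j-g_i\|^2 .
\]
Let $\omega(x)=\min_i\{f_i+\ip{g_i}{x-x_i}+\frac12\|x-x_i\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then $f=\operatorname{conv}(\omega+\frac12\|\cdot\|^2)-\frac12\|\cdot\|^2$ is $1$-smooth, with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$.

\begin{lemma}\label{lem-ext}
Every $\frac15$-flat family is interpolated by a $1$-smooth function $f$ with $\inf f\ge\min_i(f_i-\frac12\|g_i\|^2)$.
\end{lemma}

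\begin{proof}
The hypothesis of the extension theorem holds because $\frac15+\frac1{100}\le\frac14$. Let $f_*$ be the stated minimum. Then $\omega\ge f_*$, so $f_*+\frac12\|\cdot\|^2$ is a convex minorant of $\omega+\frac12\|\cdot\|^2$. Thus $f\ge f_*$.
\end{proof}

\subsection{Plans}
We now reduce the lower bounds to a problem in which the subspaces do not appear. Set
\[
\kappa=\tfrac1{1500},\qquad J=\max\{0,\lfloor\log p\rfloor-2\}.
\]
All intervals are intervals of integers. For $1\le j\le J$, the intervals of \emph{level} $j$ are $\cI_j=\{(a,a+2^j]:a\in2^{j-1}\ZZ\}$. Each integer lies in two intervals of each level. Let $\cI=\bigcup_j\cI_j$. Where $h_k$ is not given, extend it to $k\in\ZZ$ by $h_k=h_1$.

\begin{definition}[Plan]
A plan in $\RR^N$ consists of a unit vector $e$ and maps $c_I:\ZZ\to\RR^N$, one for each $I=(a,b]\in\cI$, with $c_I(k)=0$ unless $a<k<b$. Writing $z_k=e+\sum_Ic_I(k)$ and $d_k=h_kz_k$, we require:
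\begin{itemize}
\item[(P1)] $\ip{z_k}{z_l}\ge0$ for all $k,l$;
\item[(P2)] $|c_I(k)-c_I(k-1)|\le\kappa|d_k|/|I|$ for all $I$ and all $k\in I$;
\item[(P3)] $\sum_k\ip{c_I(k)}{d_k}=0$ for all $I$;
\item[(P4)] $\sum_I|c_I(0)|\le1$.
\end{itemize}
The \emph{cost} of the plan is $\Lambda=\frac1p\sum_{k=1}^Kh_k|z_k|^2$.
\end{definition}

For $z\in\RR^N$ and $X\in\RR^{m\times m}$, let $z\otimes X$ be the $m\times Nm$ matrix whose $i$-th block is $X$ times the $i$-th entry of $z$. We pad it with zero columns to width $n\ge Nm$. Given rank-$r$ projectors $(\Pi_k)_{k\in\ZZ}$, let $E_I$ project onto the sum of the ranges of $\Pi_t$, $t\in I$. Thus $\operatorname{rank}E_I\le r|I|$. For $0\le k\le K$ define
\begin{equation}\label{eq-data}
x_k=-\frac1{\sqrt m}\sum_{t=1}^kd_t\otimes\Pi_t,\qquad f_k=-\frac1p\sum_{t=1}^k\ip{z_t}{d_t},\qquad g_k=\frac1{\sqrt m}\Big(e\otimes\Id+\sum_Ic_I(k)\otimes E_I\Big).
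\end{equation}

\begin{lemma}\label{lem-data}
For every plan and all projectors, the family (\ref{eq-data}) is $\frac1{10}$-flat. Moreover, $\frac12\le\|g_k\|^2\le8+2\Lambda$, and
\begin{equation}\label{eq-seen}
\Pi_kg_k=m^{-1/2}z_k\otimes\Pi_k,\qquad\Pi_{k+1}g_k=m^{-1/2}z_k\otimes\Pi_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
If $c_I(k)\ne0$, then both $k$ and $k+1$ lie in $I$, which gives (\ref{eq-seen}). All such $I$ lie in $(k-2^J,k+2^J)$. For $J\ge1$, the ranges of the corresponding $E_I$ therefore span at most $2^{J+1}r\le m/2$ dimensions. For $J=0$ there are no such $I$. If $Q$ projects onto the orthogonal complement of this span, then $Qg_k=m^{-1/2}e\otimes Q$, so $\|g_k\|^2\ge\frac12$.

\emph{Distances.} Fix $k<l$ and let $Z^2=\sum_{k<t\le l}|d_t|^2$. By (P1) and $\tr(\Pi_t\Pi_{t'})\ge0$,
\begin{equation}\label{eq-dist}
\|x_l-x_k\|^2=\frac1m\sum_{t,t'\in(k,l]}\ip{d_t}{d_{t'}}\tr(\Pi_t\Pi_{t'})\ge\frac{Z^2}p .
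\end{equation}

\emph{Intervals containing an endpoint.} Let $\mathcal B$ be the set of intervals in $\cI$ that contain $k$ or $l$. Put
\[
\nu_I=\frac\kappa{|I|}\sum_{t\in I\cap(k,l]}|d_t|,\qquad\beta_j=2^{j/2}\sum_{I\in\mathcal B\cap\cI_j}\nu_I .
\]
By (P2), any two values of $c_I$ on $[k,l]$ differ by at most $\nu_I$. Let $\mathcal N_0=\emptyset$, and for $j\ge1$ let $\mathcal N_j=\{t\in(k,l]:\min(t-k,l-t)<2^j\}$. Then $|\mathcal N_j|\le2^{j+1}$, and $I\cap(k,l]\subseteq\mathcal N_j$ for $I\in\mathcal B\cap\cI_j$. With $Z_i^2=\sum_{t\in\mathcal N_i\setminus\mathcal N_{i-1}}|d_t|^2$, Cauchy--Schwarz gives
\[
\beta_j\le2\kappa\,2^{-j/2}\sum_{t\in\mathcal N_j}|d_t|\le2\sqrt2\,\kappa\sum_{i\le j}2^{-(j-i)/2}Z_i .
\]
Young's convolution inequality and $2\sqrt2(2+\sqrt2)<10$ imply
\begin{equation}\label{eq-hardy}
\sum_j\beta_j^2\le100\kappa^2Z^2 .
\end{equation}
Next, $0\le\tr(E_IE_{I'})\le r\min(|I|,|I'|)$ and $\sum_{t\in\ZZ}2^{-|t|/2}<6$. So for any vectors with $|v_I|\le\nu_I$,
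\begin{equation}\label{eq-sum}
\Big\|\frac1{\sqrt m}\sum_{I\in\mathcal B}v_I\otimes E_I\Big\|^2\le\frac1p\sum_{i,j}2^{-|i-j|/2}\beta_i\beta_j\le\frac{(25\kappa Z)^2}p .
\end{equation}

\emph{Gradients.} Taking $v_I=c_I(l)-c_I(k)$ gives
\[
\|g_l-g_k\|\le25\kappa Z/\sqrt p\le25\kappa\|x_l-x_k\|.
\]
By (P4), $\|g_0\|\le2$. Since $h_t<1$, we have $Z^2\le p\Lambda$. Hence $\|g_l\|^2\le(2+25\kappa\sqrt\Lambda)^2\le8+2\Lambda$.

\emph{Values.} The terms involving $e$ cancel in $f_l-f_k-\ip{g_k}{x_l-x_k}$. What remains is $-\sum_IR_I$, where
\[
R_I=\frac1p\sum_{k<t\le l}\ip{c_I(t)}{d_t}+\ip{m^{-1/2}c_I(k)\otimes E_I}{x_l-x_k}.
\]
We divide the intervals into three classes.
\begin{enumerate}
\item If $I$ is disjoint from $(k,l]$ or contained in it, then $c_I(k)=0$. The first sum also vanishes, by (P3) in the second case. So $R_I=0$.
\item If $I$ strictly contains $(k,l]$, then $\tr(E_I\Pi_t)=r$ for $k<t\le l$. Thus $R_I=\frac1p\sum_{k<t\le l}\ip{c_I(t)-c_I(k)}{d_t}$, and $|R_I|\le\kappa(l-k)Z^2/(p|I|)$. There are at most two such intervals per level, all with $|I|\ge l-k$. Their total is at most $4\kappa Z^2/p$.
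\item Any other $I=(a,b]$ belongs to $\mathcal B$ and has $a$ or $b$ in $[k,l]$. So $c_I$ vanishes somewhere on $[k,l]$, and $|c_I|\le\nu_I$ there. By (\ref{eq-hardy}), the first terms of these $R_I$ total at most $\sum_{I\in\mathcal B}\nu_I^2|I|/(\kappa p)\le100\kappa Z^2/p$ in absolute value. By (\ref{eq-sum}), the sum of the second terms is at most $25\kappa Z\|x_l-x_k\|/\sqrt p$ in absolute value.
\end{enumerate}
With (\ref{eq-dist}), we obtain $|f_l-f_k-\ip{g_k}{x_l-x_k}|\le129\kappa\|x_l-x_k\|^2$. Replacing $g_k$ by $\frac12(g_k+g_l)$ adds at most $12.5\kappa\|x_l-x_k\|^2$. Finally, $142\kappa<\frac1{10}$.
\end{proof}

\begin{lemma}\label{lem-transfer}
Suppose that a plan of cost $\Lambda$ exists in $\RR^N$ and that $n\ge Nm$. For every deterministic rule, there is a loss satisfying Assumption~\ref{ass} on which exact RSO has $\|\nabla f(W^k)\|^2\ge L\Delta/(4\Lambda+8)$ for all $0\le k\le K$.
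\end{lemma}

\begin{proof}
Replacing $f$ by $L\xi^2f(\cdot/\xi)$ rescales the iterates and observations by known constants. It therefore suffices to treat $L=1$ and $\Delta=2\Lambda+4$.

By (\ref{eq-data}) and (\ref{eq-seen}), the quantities $x_j$, $f_j$, $\Pi_jg_{j-1}$ and $\Pi_jg_j$ depend only on the plan and on $\Pi_1,\dots,\Pi_j$. Since $(P^j)^\top=(P^j)^\top\Pi_j$, we can define $P^1,\dots,P^K$ recursively by giving these quantities to the rule. Choose the remaining projectors arbitrarily. This fixes every $g_k$.

Lemmas~\ref{lem-ext} and~\ref{lem-data} give a $1$-smooth interpolant with $f(0)=0$ and $\inf f\ge-\Lambda-(4+\Lambda)$. By (\ref{eq-seen}), $x_k=x_{k-1}-h_k\Pi_k\nabla f(x_k)$. Equation (\ref{eq-exact}) has a unique solution. By induction, the run on $f$ therefore selects exactly these subspaces and has $W^k=x_k$. Each of its gradients has squared norm at least $\frac12=\Delta/(4\Lambda+8)$.
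\end{proof}

\section{Lower Bound Analysis for Deterministic Rules}\label{app-lower}

\subsection{Constant Coefficients}

\begin{proof}[Proof of Theorem~\ref{thm-const}]
Choose orthogonal $z,v\in\RR^2$ with $|z|^2+|v|^2=1$ and $|v|=\kappa hJ|z|/2$. Put $e=z+v$. For $I=(a,b]\in\cI$ and $a\le k\le b$, let
\[
c_I(k)=-\frac vJ\cdot\frac{2\min(k-a,b-k)}{|I|}.
\]
The second factor sums to one over the intervals of each level. Hence $z_k=z$ for every $k$. This also holds for $J=0$, where $v=0$ and $\cI$ is empty. Property (P1) is clear, (P2) follows from the choice of $|v|$, (P3) from $v\perp z$, and (P4) from $|v|\le1$. The cost satisfies
\[
\frac1\Lambda=\frac p{Kh|z|^2}=\frac pK\Big(\frac1h+\frac{\kappa^2hJ^2}4\Big).
\]
Since $\log p\le J+3$, we have $h\log^2p\le2hJ^2+18/h$. Lemma~\ref{lem-transfer} completes the proof.
\end{proof}

\subsection{Arbitrary Coefficients}
When $h_k$ varies, (P2) lets the corrections change only where the steps are long enough. We therefore work in stages. A stage that starts with average effective step size at most $\rho$ uses $O(1/\rho)$ levels and lowers this bound by a constant factor. Set
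\[
\lambda=\frac\kappa{12},\qquad\rho_s=\Big(\frac{199}{200}\Big)^s,\qquad J_0=0,\qquad J_s=J_{s-1}+\Big\lfloor\frac1{\lambda\rho_{s-1}}\Big\rfloor .
\]
Let $S$ be the largest index with $J_S\le J$. Then $2^S\le2^J\le p$. Summing the geometric series gives $J+1\le J_{S+1}\le200/(\lambda\rho_S)$. Since $\log(2p)\le4(J+1)$,
\begin{equation}\label{eq-rho}
\rho_S\le\frac{800}{\lambda\log(2p)}.
\end{equation}
Call $(a,a+2^j]$ \emph{aligned} if $2^j$ divides $a$. An \emph{epoch} is an aligned interval of length $2^{J_S}$.

\begin{lemma}\label{lem-stages}
For any $h_k\in(0,1)$, there is a plan in $\RR^{2^S}$ with the following properties. Every $I$ with $c_I\not\equiv0$ lies in one epoch. The $z_k$ and $e$ have nonnegative entries, and $|z_k|,|c_I(k)|\le2^S$. Every epoch $Q$ satisfies
\[
\sum_{k\in Q}h_k|z_k|^2=\sum_{k\in Q}\ip e{d_k}\le\rho_S|Q| .
\]
\end{lemma}

\begin{proof}
If $S=0$, take all $c_I=0$. Otherwise, for $1\le s\le S$, let \emph{stage} $s$ consist of the aligned intervals of levels $J_{s-1}+1,\dots,J_s$. All other intervals get $c_I=0$. We treat each epoch separately. For weights $w_k$, we write $w(I)=\sum_{k\in I}w_k$.

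\emph{Step 1: a family of candidates.} Take a parameter $\alpha_I\in[0,1]$ for each stage interval in the epoch. Start from $w^0_k=h_k$. Given $w^{s-1}$, define for $I=(a,b]$ in stage $s$ and $a\le k\le b$
\[
\tau_I(k)=\lambda\min\Big\{\frac{w^{s-1}((a,k])}{|I|},\ \frac{w^{s-1}((k,b])}{|I|},\ \frac{\rho_{s-1}}2\Big\},
\]
and let $\tau_I=0$ elsewhere. With sums over stage $s$, put
\[
U^s_k=\sum_I\tau_I(k),\qquad A^s_k=1-\sum_I\alpha_I\tau_I(k),\qquad\zeta^s_k=(A^s_k,U^s_k)\in\RR^2,\qquad w^s_k=w^{s-1}_kA^s_k .
\]
The stage has at most $1/(\lambda\rho_{s-1})$ levels. Hence $0\le U^s_k\le\frac12\le A^s_k\le1$ and $0<w^s_k\le w^{s-1}_k\le1$.

Let $e_1=(1,0)$, $e=e_1^{\otimes S}$ and $y^s_k=\zeta^{s+1}_k\otimes\dots\otimes\zeta^S_k$, with $y^S_k=1$. For $I$ in stage $s$, define
\[
c_I(k)=\tau_I(k)\;e_1^{\otimes(s-1)}\otimes(-\alpha_I,1)\otimes y^s_k .
\]
The sum of these vectors over stage $s$ is $e_1^{\otimes(s-1)}\otimes(\zeta^s_k-e_1)\otimes y^s_k$. Summing over $s$ telescopes to
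\[
z_k=\zeta^1_k\otimes\dots\otimes\zeta^S_k .
\]
This vector has nonnegative entries, which gives (P1). The norm bounds are immediate. Property (P4) holds because every $c_I(0)$ is zero.

\emph{Step 2: slow variation.} Fix $s$. From $k-1$ to $k$, at most one function $\tau_I$ of each level $j>J_s$ changes, and it changes by at most $\lambda w^{s-1}_k2^{-j}$. Since $|(-\alpha_I,1)|\le\sqrt2$ and $|\zeta^t_k|\ge\frac12$,
\[
\sum_{t>s}\frac{|\zeta^t_k-\zeta^t_{k-1}|}{\min(|\zeta^t_k|,|\zeta^t_{k-1}|)}\le\gamma_k:=3\lambda w^{s-1}_k2^{-J_s}.
\]
Expanding the tensor product gives $|y^s_k-y^s_{k-1}|\le(\exp\gamma_k-1)|y^s_k|\le2\gamma_k|y^s_k|$. Also, the ratio $|y^s_k|/|y^s_{k-1}|$ lies between $\exp(-\gamma_k)$ and $\exp\gamma_k$. An interval $I$ of stage $s$ has $|I|\le2^{J_s}$, so
\begin{equation}\label{eq-ratio}
\max_{k\in I}|y^s_k|^2\le\exp(6\lambda)\min_{k\in I}|y^s_k|^2\le2\min_{k\in I}|y^s_k|^2 .
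\end{equation}
Using $\tau_I\le\frac12$ and $|d_k|\ge\frac12w^{s-1}_k|y^s_k|$, we also get
\[
|c_I(k)-c_I(k-1)|\le\sqrt2\Big(\frac{\lambda w^{s-1}_k}{|I|}+\gamma_k\Big)|y^s_k|\le\frac{8\sqrt2\,\lambda|d_k|}{|I|}\le\frac{\kappa|d_k|}{|I|}.
\]
This is (P2).

\emph{Step 3: choice of the parameters.} For $I$ in stage $s$, let $\mu_I(k)=w^{s-1}_k\tau_I(k)|y^s_k|^2$. Then $\ip{c_I(k)}{d_k}=\mu_I(k)(U^s_k-\alpha_IA^s_k)$. So (P3) is the system
\begin{equation}\label{eq-fixed}
\alpha_I=\frac{\sum_k\mu_I(k)U^s_k}{\sum_k\mu_I(k)A^s_k}.
\end{equation}
The denominator is positive because $\tau_I(a+1)>0$. The right side is continuous in the finitely many parameters of the epoch. It lies in $[0,1]$ because $U^s_k\le A^s_k$. Brouwer's theorem gives a solution, which we now fix. We have obtained a plan.

\emph{Step 4: decay of the weights.} We show by induction that $w^s(Q)\le\rho_s|Q|$ for every aligned $Q$ of length $2^{J_s}$. This holds for $s=0$. For $s\ge1$, write $w=w^{s-1}$, $\rho=\rho_{s-1}$ and $U=U^s$. If $w(Q)\le\rho|Q|/2$, there is nothing to prove. Assume the opposite.

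By the induction hypothesis, every $I$ in stage $s$ has $w(I)\le\rho|I|$. The third term in the definition of $\tau_I$ can therefore be dropped. The function $u\mapsto\min(u,w(I)-u)$ is $1$-Lipschitz, and its integral over $[0,w(I)]$ is $w(I)^2/4$. Its right Riemann sum with cell lengths $w_k$ has error at most $\frac12\sum_{k\in I}w_k^2\le\frac12w(I)$. Thus
\[
\sum_{k\in I}w_k\tau_I(k)\ge\frac\lambda{|I|}\Big(\frac{w(I)^2}4-\frac{w(I)}2\Big).
\]
On each level, Cauchy--Schwarz gives $\sum_{I\subseteq Q}w(I)^2/|I|\ge w(Q)^2/|Q|\ge\rho\,w(Q)/2$, where the sum is over aligned intervals. Sum over the levels of the stage, and use $\lambda\rho(J_s-J_{s-1})\ge1-\lambda$ and $\sum_{j\ge1}2^{-j}=1$. This yields
\[
\sum_{k\in Q}w_kU_k\ge\Big(\frac{1-\lambda}8-\frac\lambda2\Big)w(Q)\ge\frac{w(Q)}{10}.
\]
By (\ref{eq-fixed}), (\ref{eq-ratio}) and $A^s_k\le1$, we have $\alpha_I\sum_kw_k\tau_I(k)\ge\frac12\sum_kw_k\tau_I(k)U_k$. Summing over the intervals of stage $s$ in $Q$ gives
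\[
w(Q)-w^s(Q)\ge\frac12\sum_{k\in Q}w_kU_k^2\ge\frac{\big(\sum_{k\in Q}w_kU_k\big)^2}{2w(Q)}\ge\frac{w(Q)}{200}.
\]
Since $w(Q)\le\rho|Q|$, the induction is complete.

Finally, for an epoch $Q$, (P3) gives $\sum_{k\in Q}\ip{z_k}{d_k}=\sum_{k\in Q}\ip e{d_k}=w^S(Q)\le\rho_S|Q|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-general}]
The plan of Lemma~\ref{lem-stages} has dimension at most $p$. Its cost is $\Lambda\le\rho_S(K+2^{J_S})/p\le\rho_SK/p+1$. Apply Lemma~\ref{lem-transfer} and (\ref{eq-rho}).
\end{proof}

\section{Lower Bound Analysis for Finite Seeds}\label{app-seed}

\begin{proof}[Proof of Theorem~\ref{thm-seed}]
Write the sequences as $(\Pi^\sigma_k)$ for $\sigma\in\Sigma$. Choose $k_0\ge1$ such that their prefixes of length $k_0$ are distinct.

\emph{Step 1: a delayed plan.} Take the plan of Lemma~\ref{lem-stages}, and set $c_I=0$ in all epochs up to an epoch boundary $k_1$ that is chosen in Step 2. The result is still a plan. Let $(x^\sigma_k,f_k,g^\sigma_k)$ be its data (\ref{eq-data}) for the sequence $\sigma$. Put
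\[
\bar g=m^{-1/2}e\otimes\Id,\qquad t_k=-\ip{\bar g}{x^\sigma_k}=\frac1p\sum_{j=1}^k\ip e{d_j}.
\]
The numbers $t_k$ are nondecreasing and do not depend on $\sigma$. For $k\le k_1$ we have $t_k-t_{k-1}=h_k/p$.

The \emph{plan perturbation} has values $f_k+t_k$ and gradients $g^\sigma_k-\bar g$. It vanishes for $k\le k_1$. By (P3), only the current epoch contributes to it. Its values and gradients are therefore bounded in norm by some $H\ge1$ that depends only on $p$.

\emph{Step 2: separating the seeds.} Let $\theta=1/40$. Take a small $\varepsilon>0$ with $\varepsilon\le\theta h_j/p$ for all $1\le j\le k_0+1$. Set $a_0=0$ and $a_j=\varepsilon^j$ for $1\le j\le k_0$. Write $v_j=\frac1p\sum_{i=k_0}^jh_ia_i$. For $j>k_0$, define
\[
a_j=\begin{cases}\min\{a_{j-1}+\theta h_j/p,\ \theta v_{j-1},\ 1\}&\text{if }v_{j-1}<20H,\\ \max\{a_{j-1}-\theta h_j/p,\ 0\}&\text{otherwise.}\end{cases}
\]
In the first regime, $a_j$ is positive and nondecreasing from $j=k_0+1$ on. Since $\sum_jh_j=\infty$, the sum $v_j$ reaches $20H$, and afterwards $a_j$ reaches zero. Let $k_1$ be an epoch boundary after that time. By construction,
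\begin{equation}\label{eq-marks}
|a_j-a_{j-1}|\le\theta(t_j-t_{j-1}),\qquad\frac{h_ja_j}p\le t_j-t_{j-1}\quad(j\ge1),\qquad a_j\le\theta v_j\quad(j>k_0).
\end{equation}

Enlarge $\RR^{2^S}$ by orthonormal vectors $u_0$ and $u_\sigma$, $\sigma\in\Sigma$. Let $u^\sigma_j=u_0$ for $j<k_0$, and $u^\sigma_j=u_\sigma$ for $j\ge k_0$. Define the points
\[
X^\sigma_k=x^\sigma_k-\frac1{\sqrt m}\sum_{j=1}^kh_ja_j\,u^\sigma_j\otimes\Pi^\sigma_j .
\]
At $X^\sigma_k$ we prescribe the sum of three sets of data: those of the linear function $\ip{\bar g}{\cdot}$, the plan perturbation, and the \emph{marker}
\[
\psi_k=-\frac1p\sum_{j=1}^kh_ja_j^2,\qquad\Psi^\sigma_k=m^{-1/2}a_k\,u^\sigma_k\otimes\Id .
\]
We show that the last two are each $\frac1{10}$-flat on the whole set of points. Take $k\le l$ and let $\delta=\|X^{\sigma'}_l-X^\sigma_k\|$. Pairing with $\bar g$ gives $\delta\ge t_l-t_k$. If $\sigma\ne\sigma'$ and $l\ge k_0$, pairing with $m^{-1/2}u_{\sigma'}\otimes\Id$ gives $\delta\ge v_l$.

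\emph{Step 3: the plan perturbation.} For $\sigma=\sigma'$, Lemma~\ref{lem-data} applies. Indeed, the new columns only increase distances, and they are orthogonal to the gradients $g^\sigma_k-\bar g$. For $\sigma\ne\sigma'$ and $l\le k_1$, both data vanish. In the remaining case $\delta\ge20H$. The two flatness expressions are then at most $2H\le\delta/10$ and $2H+H\delta\le\delta^2/10$.

\emph{Step 4: the marker.} Suppose first that $\sigma=\sigma'$ and $k>k_0$. By (\ref{eq-marks}), the gradients differ by at most $\theta\delta$. The second flatness expression equals
\[
\Big|\sum_{k<j\le l}\frac{h_ja_j}p\Big(a_j-\frac{a_k+a_l}2\Big)\Big|\le\theta\delta^2 .
\]
If $k=l$ and the two prefixes of length $k$ agree, then the points and their data coincide. In all other cases, we claim that $a_*:=\max_{k\le j\le l}a_j\le2\theta\delta$.
\begin{enumerate}
\item If $k>k_0$ and $\sigma\ne\sigma'$, then $a_*\le\theta v_l\le\theta\delta$.
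\item If $k\le k_0$ and $k<l$, then $a_k\le\varepsilon\le\theta(t_{k+1}-t_k)$. Hence $a_*\le2\theta(t_l-t_k)$ by (\ref{eq-marks}).
\item If $k=l\le k_0$, let $j\le k$ be the first index at which the prefixes differ. If $j=k$, then $\delta\ge\|x^\sigma_k-x^{\sigma'}_k\|$, a positive number independent of $\varepsilon$. If $j<k$, the $u_0$ blocks of the two points differ in norm by $\varepsilon^j\big(h_j\|\Pi^\sigma_j-\Pi^{\sigma'}_j\|/\sqrt m+O(\varepsilon)\big)$. In both cases $a_*/\delta=\varepsilon^k/\delta\to0$ as $\varepsilon\to0$. There are finitely many such pairs, so one small $\varepsilon$ serves for all of them.
\end{enumerate}
Given the claim, the gradients differ by at most $2a_*\le\delta/10$. Also $|\psi_l-\psi_k|\le a_*(t_l-t_k)$, so the second flatness expression is at most $2a_*\delta\le\delta^2/10$.

\emph{Step 5: the loss.} The combined data for $0\le k\le K$ are $\frac15$-flat. Lemma~\ref{lem-ext} gives one $1$-smooth function $f$ with $\nabla f(X^\sigma_k)=g^\sigma_k+\Psi^\sigma_k$ for all $\sigma$ and $k$. By (\ref{eq-seen}), each sequence $(X^\sigma_k)_k$ satisfies (\ref{eq-exact}) with $L=1$. It is therefore the run of RSO for the seed $\sigma$.

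The two summands of each gradient occupy different columns, so $\frac12\le\|\nabla f(X^\sigma_k)\|^2\le(H+2)^2$. The prescribed values are $f_k+\psi_k$. By Lemma~\ref{lem-stages}, they are at least $-\rho_SK/p-1-2k_1$. Hence $f(0)-\inf f\le\rho_SK/p+C_0$, where $C_0$ does not depend on $K$. For large $K$, this gap is at most $2\rho_SK/p$. Rescaling as in Lemma~\ref{lem-transfer} gives
\[
\|\nabla f(W^k)\|^2\ge\frac{\hat L\Delta}{4\rho_SK}
\]
for every seed and every $k\le K$. Inequality (\ref{eq-rho}) completes the proof.
\end{proof}

\end{document}
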